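# INEXACT SOLVES IN THE COLEMAN–LIU INTERIOR NEWTON METHOD: NO POLYNOMIAL FORCING TERM PRESERVES GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior Newton method of Coleman and Liu for quadratic programming converges globally under compactness and nondegeneracy assumptions. We determine how far its first-order convergence theorem extends to iterative linear solvers. Suppose each scaled Newton system is solved to relative residual $\eta(t)$, where $t$ is the norm of the scaled gradient and $\eta$ is nondecreasing and bounded away from one. Under the original assumptions, convergence to a first-order point is guaranteed if and only if $\eta$ is not bounded below by a power of $t$ near zero. For every power there is a strictly convex problem, with four variables and one bound, on which both versions of the method converge to a nonoptimal point from an open set of starting points near that bound. This happens with conjugate gradients and with MINRES, with or without Jacobi preconditioning. We also show that the exponent needed to exclude a given nonoptimal limit grows, in the worst case, linearly with the condition number of the limiting system.

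**1. Introduction.** We study an interior method for the quadratic program

$$
\min_{x\in\mathcal R^n}\ \{q(x)=\tfrac12x^THx+c^Tx\}\quad\text{subject to}\quad Ax=b,\quad l\le x\le u. \tag{1.1}
$$

Here $H$ is symmetric and may be indefinite, $A\in\mathcal R^{m\times n}$ with $m\ge0$, and $l<u$, with infinite bounds allowed.

Coleman and Liu [5] solve (1.1) by a trust region Newton iteration, in variables scaled by the square roots of the distances to the bounds. Under three assumptions, recalled below, they prove that the iterates converge to a point satisfying the first-order and second-order necessary conditions. They stress that their scaled linear systems have a nonsingular limit, and they close by proposing iterative solvers for large problems. Such a solver is normally stopped when its relative residual falls below a *forcing term*. We ask how small the forcing term must be for global convergence to survive.

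Existing theory suggests a mild requirement. Without constraints, one conjugate gradient (CG) step per iteration gives first-order convergence [12], and a forcing term proportional to the gradient norm gives quadratic convergence [6]. A fixed relative accuracy suffices in feasible path-following methods for convex quadratic programs [7]. The closest work to ours treats bound constraints alone, combining the sign-dependent scaling of Coleman and Li [4] with Krylov solvers [1], [2]. There the scaled gradient vanishes only at first-order points. The basic scaling of [5] ignores signs, so its scaled gradient also vanishes at some nonoptimal boundary points. The iterates avoid these points because individual components of the exact step have the right sign.

We show that these signs are lost at very high accuracies. Let $t$ be the norm of the scaled gradient, and let the forcing term be $\eta(t)\le\bar\eta<1$, with $\eta$ nondecreasing. Call $\eta$ *polynomial* if, for some $\omega>0$, we have $\eta(t)\ge t^\omega$ for all small $t$. Constants and powers of $t$ are polynomial in this sense. Under the assumptions of [5] we prove three results.

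First, convergence to a first-order point is guaranteed if and only if $\eta$ is not polynomial (Theorem 5.3). The failures occur on strictly convex problems, with standard Krylov solvers, from open sets of starting points near a bound. They affect both the basic and the accelerated algorithm of [5].

Second, a given nonoptimal limit is excluded by $\eta(t)\le t^\omega$ once $\omega$ exceeds a constant times $\kappa\log(1/\vartheta)$ (Theorem 3.4). Here $\kappa$ is the condition number of the limiting system and $1-\vartheta$ is the step-back factor at that point. This order is sharp for the basic algorithm when $\kappa$ is large, and for the accelerated algorithm when $\kappa\vartheta$ is large (Theorem 5.2).

Third, failure does not require ill-conditioning. Consider

$$
\min\ \tfrac{\varsigma}{2}\bigl(x_1^2+4x_2^2+6(x_3-1)^2\bigr)\quad\text{subject to}\quad x_3\ge0, \tag{1.2}
$$

with $\varsigma=10^{-3}$. The solution is $(0,0,1)$. With the parameters of [5], unpreconditioned CG and $\eta(t)=\min(\frac12,t)$, the basic algorithm converges to the origin from an open set of starting points (Corollary 5.1).

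Earlier examples of interior methods with wrong limits rely on degeneracy [11] or on nonlinear equations and infeasible iterates [14]. Chen, Li and So [3] show that mirror descent can stall near "spurious" stationary points for any prescribed finite time; we borrow their term. Two ingredients of our construction are known. A CG residual polynomial can be large at an eigenvalue that the iteration has not yet detected (see, e.g., [13]). Truncation at a single bound can make an affine scaling Newton step short, as Heinkenschloss, Ulbrich and Ulbrich [10] showed for degenerate problems. We show that the two effects can sustain each other forever on a nondegenerate problem.

We use the notation of [5], and numbered references to [5] are to the technical report. Let $\mathcal F$ be the feasible set and $g=Hx+c+A^Tw$. Put $\tilde v_i=\min(x_i-l_i,u_i-x_i)$, or $\tilde v_i=1$ if both bounds are infinite. Put $v_i=x_i-l_i$ if $g_i\ge0$ and $v_i=u_i-x_i$ if $g_i<0$, or $v_i=\max(1,\tilde v_i)$ if the bound in question is infinite. Capitals such as $\tilde V$ and $G$ denote the corresponding diagonal matrices, and "$.*$" is the componentwise product.

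A point $x\in\mathcal F$ is a *first-order point* if $v.*g=0$ for some $w$. It belongs to the complementarity set $\mathcal C$ if $\tilde v.*g=0$ for some $w$. A point of $\mathcal C$ that is not first-order is *spurious*. It has a *wrong-sign index* $i$, meaning that $x_i=l_i$ and $g_i<0$, or $x_i=u_i$ and $g_i>0$. The assumptions of [5] are:

**(AS1)** The set $\mathcal L=\{x\in\mathcal F:q(x)\le q(x^0)\}$ is compact.

**(AS2)** $A\tilde VA^T$ is nonsingular on $\mathcal L$.

**(AS3)** At each point of $\mathcal C$, with the least-squares multiplier, $g_i\ne0$ whenever $x_i$ is at a bound.

Section 2 states the algorithm, and Section 3 gives sufficient conditions for its convergence. Section 4 gives conditions under which a spurious point attracts an open set. Section 5 contains the examples and the lower bound, and Section 6 has concluding remarks.

**2. The Inexact Algorithm.** Let $x\in\mathcal F$ with $l<x<u$, and let $D$ be a positive diagonal matrix. Choose $w$ so that $AD^2g=0$, and define

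$$
\bar g=Dg,\quad t=\|\bar g\|,\quad \bar M=DHD+|G|,\quad \psi(p)=g^Tp+\tfrac12p^TD^{-1}\bar MD^{-1}p. \tag{2.1}
$$

If $As=0$, then $q(x+s)-q(x)\le\psi(s)$. We assume $t>0$, since otherwise $x$ is a first-order point.

The exact method minimizes $\psi(p)$ subject to $Ap=0$ and $\|D^{-1}p\|\le\Delta$. Fix a nondecreasing *forcing function* $\eta:(0,\infty)\to[0,\bar\eta]$, where $\bar\eta<1$. We call $p=D\bar p$ an *inexact direction* if $Ap=0$, $\|\bar p\|\le\Delta$, $\psi(p)<0$, and, for some $\lambda\ge0$ and some $y$,

$$
r\stackrel{\rm def}{=}(\bar M+\lambda I)\bar p+\bar g+DA^Ty,\qquad ADr=0,\qquad \|r\|\le\eta(t)\,t. \tag{2.2}
$$

Thus $\|r\|/t$ is the relative residual of the reduced system (2.15) of [5]. The exact direction has $r=0$.

Everything else is unchanged from [5]. Let $\tau,\tau_1,\dots,\tau_5\in(0,1)$ and $0<\Delta_l<\Delta_u$ be given. We omit the superscript $k$ where possible.

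**Algorithm Inexact-Newton**

For $k=0,1,2,\dots$

1. Choose $D$ and $\Delta\in[\Delta_l,\Delta_u]$.
2. Compute an inexact direction $p$, and set
$$\theta^k=\frac{\|v.*g\|+|\psi(p)|}{1+\|v.*g\|+|\psi(p)|},\qquad \rho=\max(\tau_1,1-\theta^k),\qquad \alpha=\min(1,\rho\beta),$$
where $\beta$ is the step to the boundary along $p$.
3. Let $p_g=-\nu D^2g$ minimize $\psi$ over $0\le\nu\le\Delta/t$, and set $\alpha_g=\min(\tau_2,\rho_g\beta_g)$. Here $\beta_g$ is the step to the boundary along $p_g$ and $\rho_g=\max(\tau_1,1-\theta^{k-1})$.
4. Take $s=\alpha p$ if $\psi(\alpha p)\le\tau\psi(\alpha_gp_g)$, and $s=\alpha_gp_g$ otherwise. Set $x^{k+1}=x^k+s$.

At $k=0$ one uses $\rho=\rho_g=\tau_1$.

The basic version, **Inexact-Newton$_1$**, always takes $D=\tilde V^{1/2}$. The accelerated version, **Inexact-Newton$_2$**, follows [5, Section 5]. It takes $D=\tilde V^{1/2}$ at $k=0$, and also whenever the previous iteration satisfied

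$$
\psi(\alpha p)/\psi(p)\le\min(\tau_3,\tau_4\theta) \tag{2.3}
$$

or a second test of poor progress. Otherwise it tries $D=V^{1/2}$, formed with the previous multiplier, subject to an acceptance test. These two further tests enter our arguments only through the following results of [5].

PROPOSITION 2.1 (Coleman and Liu). *Assume* (AS1)–(AS3), *and consider either version.*

(i) *The relative interior of each face of $\mathcal F$ contains at most one point of $\mathcal C\cap\mathcal L$.*

(ii) *The sequence $\{x^k\}$ converges to a point $x^*\in\mathcal C\cap\mathcal L$.*

(iii) *If $x^*$ is spurious, then $D^k=(\tilde V^k)^{1/2}$ for all large $k$.*

Part (i) is Lemma 3.4 of [5]. Part (ii) is Corollary 3.3 with Theorem 3.6 for the basic version, and Theorem 8.4 for the accelerated version. Part (iii) follows from Theorem 8.3 and Corollary 8.5, as in the first paragraph of the proof of Lemma 8.6. These results do not require $p$ to be exact. They use only $\psi(s)\le\tau\psi(\alpha_gp_g)$ and $\|D^{-1}s\|\le\Delta$, which hold here.

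Our examples have $m=0$ and $\bar M>0$, and they compute $p$ as follows. Let the preconditioner $P$ be either $I$ or the diagonal of $\bar M$, and put $S=\bar MP^{-1}$. Started from zero, CG and MINRES have a $j$th iterate and residual of the form

$$
\bar p=-P^{-1}\phi(S)\bar g,\qquad r=\pi(S)\bar g,\qquad \pi(\mu)=1-\mu\phi(\mu). \tag{2.4}
$$

The polynomial $\pi$ minimizes $r^TQr$ among polynomials of degree at most $j$ with $\pi(0)=1$, where $Q=\bar M^{-1}$ for CG and $Q=P^{-1}$ for MINRES [9]. A *standard solver* is any of these four methods, stopped at the first iterate with $\|r\|\le\eta(t)t$. In the examples all inner iterates lie strictly inside the trust region. Hence $\lambda=0$, and the treatment of the trust region boundary, e.g., [8], [12], plays no role.

**3. Convergence of Algorithm Inexact-Newton.** Throughout this section (AS1)–(AS3) hold, $x^*\in\mathcal L$ is a spurious point, and $D=\tilde V^{1/2}$. Then $g$, $\bar g$ and $\bar M$ are continuous functions of $x$ near $x^*$; a star denotes their value at $x^*$. Let $\mathcal A$ be the set of indices at a bound at $x^*$, and let $\mathcal I$ be its complement. By (AS2), $A_{\mathcal I}$ has full row rank.

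Let $N$ be the null space of $A_{\mathcal I}D^*_{\mathcal I}$, and let $\Pi$ be the orthogonal projector onto $N$. The limiting reduced matrix, (6.11) in [5], is the compression of $\bar M^*$ to the null space of $AD^*$. It equals

$$
\hat M=|G^*_{\mathcal A}|\oplus B,\qquad B=\Pi D^*_{\mathcal I}H_{\mathcal{II}}D^*_{\mathcal I}\big|_N .
$$

Let $\mu_-$ and $\mu_+$ be the least and greatest moduli of its eigenvalues. We define

$$
\kappa=\frac{\mu_+}{\mu_-},\qquad \theta^*=\frac{\|v^*.*g^*\|}{1+\|v^*.*g^*\|}>0,\qquad \vartheta=\min(1-\tau_1,\theta^*). \tag{3.1}
$$

LEMMA 3.1. *We have $\mu_->0$. Moreover, as strictly feasible points $x$ tend to $x^*$,*

$$
|q(x)-q(x^*)|\le(1+o(1))\,t^2/\mu_- .
$$

*Proof.* By (AS3), $|G^*_{\mathcal A}|$ is nonsingular. Suppose $Bz=0$ with $0\ne z\in N$, and define $d$ by $d_{\mathcal A}=0$ and $d_{\mathcal I}=D^*_{\mathcal I}z$. Then $Ad=0$, and $(Hd)_{\mathcal I}$ lies in the range of $A_{\mathcal I}^T$. So $x^*+\epsilon d\in\mathcal C$ for small $\epsilon$. Also $q(x^*+\epsilon d)=q(x^*)$, because $g^{*T}d=d^THd=0$. This contradicts Proposition 2.1(i).

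Now let $e=x-x^*$, so that $q(x)-q(x^*)=g^{*T}e+\frac12e^THe$. For $i\in\mathcal A$ we have $|e_i|=\tilde v_i=\bar g_i^2/g_i^2$. Hence

$$
\|e_{\mathcal A}\|=O(t^2),\qquad |g^{*T}e|\le(1+o(1))\|\bar g_{\mathcal A}\|^2/\mu_- .
$$

Since $A_{\mathcal I}e_{\mathcal I}=-A_{\mathcal A}e_{\mathcal A}$, we may write $e_{\mathcal I}=D^*_{\mathcal I}z+O(t^2)$ with $z\in N$. Applying $\Pi D^*_{\mathcal I}$ to $g_{\mathcal I}=(He)_{\mathcal I}+A_{\mathcal I}^T(w-w^*)$ gives

$$
\|Bz\|\le(1+o(1))\|\bar g_{\mathcal I}\|+O(t^2).
$$

Therefore $z=O(t)$, and

$$
|e^THe|=|z^TBz|+O(t^3)\le\|\bar g_{\mathcal I}\|^2/\mu_-+o(t^2).
$$

Adding the two bounds proves the lemma. ∎

The next lemma compares two rates. Near a spurious limit the scaled gradient decreases at least geometrically, while the distances to the bounds decrease at most geometrically. Write $t_k=\|\bar g^k\|$ and $\tau_0=\min(\tau_1,\tau_2)$.

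LEMMA 3.2. *Suppose $x^k\to x^*$. Let $a=\tau\tau_0/(2\kappa)$ and $h>\log(1/\vartheta)$. Then there is a constant $C$ such that, for all $k$,*

$$
t_k\le Ce^{-ak/2},\qquad \min_j\tilde v^k_j\ge C^{-1}e^{-hk}. \tag{3.2}
$$

*Proof.* By Proposition 2.1(iii), $D^k=(\tilde V^k)^{1/2}$ for large $k$. Fix $\mu'$ with $\mu_+<\mu'<(2-\tau_0)\mu_+$. Since $AD\bar g=0$ and $\|g^*\|_\infty\le\mu_+$, for large $k$ we have

$$
\bar g^T\bar M\bar g\le\mu't^2,\qquad \|g\|_\infty\le\mu',\qquad \Delta_l/t\ge1/\mu'.
$$

The first and third inequalities give $\nu\ge1/\mu'$, and the second gives $\beta_g\nu\ge1/\mu'$. Thus $\alpha_g\nu\ge\tau_0/\mu'$. The function $\psi$ decreases along the segment from $0$ to $p_g$, so

$$
\psi(\alpha_gp_g)\le\psi\Bigl(-\frac{\tau_0}{\mu'}D^2g\Bigr)\le-c_1t^2,\qquad c_1=\frac{\tau_0(2-\tau_0)}{2\mu'}>\frac{\tau_0}{2\mu_+}.
$$

Let $\delta_k=q(x^k)-q(x^*)\ge0$. By Lemma 3.1, for large $k$,

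$$
\delta_k-\delta_{k+1}\ge\tau c_1t_k^2\ge a\delta_k .
$$

Hence $\tau c_1t_k^2\le\delta_k=O(e^{-ak})$, which is the first estimate.

In one step, each distance to a bound is multiplied by at least $\min(1-\tau_1,\theta^k,\theta^{k-1})$. Since $\liminf\theta^k\ge\theta^*$, this factor eventually exceeds $e^{-h}$. The second estimate follows. ∎

We next show that the step has the right sign when the *unscaled* residual $D^{-1}r$ is small. The argument adapts Lemmas 3.11 and 3.14 of [5].

LEMMA 3.3. *Suppose $x^k\to x^*$, and let $i$ be a wrong-sign index. There are $\epsilon>0$ and $k_0$ such that $\tilde v_i^{k+1}\ge\tilde v_i^k$ whenever $k\ge k_0$ and $\|(D^k)^{-1}r^k\|\le\epsilon$.*

*Proof.* By symmetry assume $x_i^*=l_i$ and $g_i^*<0$. For large $k$ we have $(p_g)_i>0$, so we need only consider $s=\alpha p$. Put $\epsilon=\frac12\min_{j\in\mathcal A}|g_j^*|$.

Multiplying (2.2) by $AD$ gives $AD^2A^Ty=-A(D^2H+|G|)p$. Thus $y=O(\|p\|)$. For $j\in\mathcal A$, row $j$ of (2.2) reads

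$$
p_j=-\tilde v_j\,\frac{g_j+(Hp+A^Ty)_j-(D^{-1}r)_j}{|g_j|+\lambda}. \tag{3.3}
$$

The direction $p$ is bounded, so $|p_j|=O(\tilde v_j)$ for $j\in\mathcal A$. The same holds for $j\in\mathcal I$, because $\tilde v_j$ is then bounded away from zero. Hence $\beta$ and $\alpha$ are bounded away from zero on the iterations considered, and $\|p\|=O(\|x^{k+1}-x^k\|)\to0$. For large $k$ the numerator in (3.3) is therefore negative when $j=i$, and so $p_i>0$. ∎

THEOREM 3.4. *Assume* (AS1)–(AS3). *Let $\{x^k\}$ be generated by either version, with arbitrary inexact directions.*

(i) *If $\|(D^k)^{-1}r^k\|\to0$, then $\{x^k\}$ converges to a first-order point.*

(ii) *If $\eta$ is not polynomial, then $\{x^k\}$ converges to a first-order point.*

(iii) *If $\eta(t)\le t^\omega$ for all small $t$, then $\{x^k\}$ does not converge to any spurious point at which*

$$
\omega\ge\frac{2}{\tau\tau_0}\,\kappa\log\frac1\vartheta .
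$$

*Proof.* By Proposition 2.1 the sequence converges to some $x^*\in\mathcal C\cap\mathcal L$. Suppose $x^*$ is spurious, and let $i$ be a wrong-sign index.

(i) By Lemma 3.3, the positive sequence $\tilde v_i^k$ is eventually nondecreasing. This contradicts $\tilde v_i^k\to0$.

(iii) If the stated inequality holds at $x^*$, we may choose $h$ with $\log(1/\vartheta)<h<(1+\omega)a$. By (3.2),

$$
\|(D^k)^{-1}r^k\|=O\bigl(e^{hk/2-(1+\omega)ak/2}\bigr)\to0,
$$

and (i) applies.

(ii) Fix $h>\log(1/\vartheta)$, an integer $J>h/a$, and $\omega>Jh/a$. There are arbitrarily small $\hat t\in(0,1)$ with $\eta(\hat t)<\hat t^{\,\omega}$. For such a $\hat t$, let $K$ be the least integer with $Ce^{-aK/2}\le\hat t$. Then $\hat t=O(e^{-aK/2})$, and $K\to\infty$ as $\hat t\to0$.

For $K\le k\le JK$ we have $t_k\le\hat t$. Since $\eta$ is nondecreasing,

$$
\|(D^k)^{-1}r^k\|=O\bigl(e^{hJK/2-\omega aK/2}\bigr).
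$$

When $K$ is large, Lemma 3.3 applies throughout this range. Therefore

$$
C^{-1}e^{-hK}\le\tilde v_i^K\le\tilde v_i^{JK}=O(t_{JK}^2)=O(e^{-aJK}).
$$

This is impossible for large $K$, because $aJ>h$. ∎

**4. Convergence to a Spurious Point.** We now show that the two rates in (3.2) can be ordered the other way. In this section $m=0$, $H>0$, $n\ge3$, and $p$ comes from a standard solver. Let $x^*$ be a spurious point with exactly one active bound:

$$
x_n^*=l_n=0,\qquad g_n^*=-\gamma<0,\qquad \mathcal I=\{1,\dots,n-1\}.
$$

With $D=\tilde V^{1/2}$ we have $B=D^*_{\mathcal I}H_{\mathcal{II}}D^*_{\mathcal I}$ and

$$
\bar M^*=B\oplus\gamma,\qquad S^*=S^*_{\mathcal I}\oplus\mu^*,\qquad \mu^*=\gamma/P^*_{nn}.
$$

Define

$$
\chi(\mu)=\det\bigl(I-\mu(S^*_{\mathcal I})^{-1}\bigr),\qquad \Lambda=\chi(\mu^*)-1,\qquad \alpha_1=\tau_1/\Lambda .
$$

For a unit vector $z\in\mathcal R^{n-1}$, define

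$$
\sigma(z)=\min_{\deg\pi\le n-2,\ \pi(0)=1}\|\pi(S^*_{\mathcal I})z\|,\qquad \Gamma(z)=\frac1{(z^TBz)(z^TB^{-1}z)} .
$$

The mechanism is as follows. If $x_n$ is tiny, the solver does not detect the eigenvalue $\mu^*$. It stops after $n-1$ steps with residual polynomial close to $\chi$, and returns $p_n\approx-\Lambda x_n$ in place of the exact value $p_n\approx x_n$. If $\Lambda>1$, the step is truncated at the bound on $x_n$. Truncation shrinks $x_n$ quickly and the other errors slowly, so the eigenvalue remains undetected.

We will use the following conditions.

**(TC1)** $\Lambda>1$ and $\sigma(z)>\bar\eta$.

**(TC2)** $\alpha_1(2-\alpha_1)>\tau\,\Gamma(z)$.

**(TC3)** For some $\omega\ge1$, $\ \vartheta<(1-1/\Lambda)^{2\omega+2}$ and $\eta(t)\ge t^\omega$ for all small $t$.

**(TC4)** $2/\Lambda<\min(\tau_3,\tau_4\theta^*)$.

Assume (TC1) and (TC3). By continuity we may fix $\omega'>\omega$ and $\alpha_2\in(1/\Lambda,1)$ such that

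$$
\vartheta<(1-\alpha_2)^{2\omega'+2}. \tag{4.1}
$$

Put $e=x-x^*$, $\ f=D^*_{\mathcal I}H_{\mathcal{II}}e_{\mathcal I}$ and $\hat f=f/\|f\|$. Let

$$
\mathcal U_\delta=\{x:\ 0<\|f\|<\delta,\ \ \|\hat f-z\|<\delta,\ \ 0<x_n<\|f\|^{2\omega'+2}\}.
$$

Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly on $\mathcal U_\delta$. The constants in $O(\cdot)$ do not depend on $\delta$, for $\delta$ small.

LEMMA 4.1. *Assume* (TC1) *and* (TC3). *Let $\delta$ be small, $x\in\mathcal U_\delta$ and $D=\tilde V^{1/2}$. Then the solver stops after exactly $n-1$ steps, all its iterates lie strictly inside the trust region, and*

$$
p_n=-(\Lambda+o(1))\,x_n,\qquad p_{\mathcal I}=-e_{\mathcal I}+O(\|f\|^2). \tag{4.2}
$$

*Proof.* Let $\xi=\sqrt{x_n}$, so that $\xi<\|f\|^{1+\omega'}\le\|f\|^2$. We have

$$
\bar g_{\mathcal I}=f+O(\|f\|^2),\qquad \bar g_n=-(\gamma+o(1))\xi .
$$

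Hence $t=(1+o(1))\|f\|$ and $\bar g/t=(z,0)+o(1)$. Also $S=S^*+o(1)$ and $S=S_0+O(\xi)$, where $S_0=S_{\mathcal{II}}\oplus S_{nn}$ is the block diagonal part of $S$. Each inner iterate has $r^TQr\le\bar g^TQ\bar g$, so it has norm $O(t)$, which is less than $\Delta_l$.

Since $\sigma(z)>0$ and $S^*_{\mathcal I}$ is nonsingular, the minimal polynomial of $z$ with respect to $S^*_{\mathcal I}$ has degree $n-1$. So the vectors $(S^*_{\mathcal I})^jz$, $1\le j\le n-1$, are linearly independent. The least-squares problems for the coefficients of residual polynomials of degree at most $n-1$ thus have full-rank limits, and their solutions and optimal values converge. This has two consequences.

- Every iterate with $j\le n-2$ has $\|r\|\ge(\sigma(z)-o(1))t>\bar\eta t$, so it fails the stopping test.
- The polynomial $\pi$ of step $n-1$ has coefficients within $o(1)$ of those of $\chi$. Indeed, $\chi$ gives zero residual in the limit problem, by the Cayley–Hamilton theorem.

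To bound the residual at step $n-1$, compare $\pi$ with $\chi_x(\mu)=\det(I-\mu S_{\mathcal{II}}^{-1})$. Since $\chi_x(S_{\mathcal{II}})=0$,

$$
\chi_x(S)\bar g=\chi_x(S_0)\bar g+O(\xi t)=O(\xi).
$$

The matrices $Q$ and $Q^{-1}$ are bounded, so optimality of $\pi$ gives

$$
\|r\|=O(\xi)=O(t^{1+\omega'}).
$$

For small $\delta$ this is less than $t^{1+\omega}\le\eta(t)t$, and the solver stops.

Next, $(\phi(S)\bar g)_n=\phi(S_{nn})\bar g_n+O(\xi t)$. By (2.4),

$$
p_n=-\xi P_{nn}^{-1}(\phi(S)\bar g)_n=\bigl(\mu^*\phi(\mu^*)+o(1)\bigr)x_n=\bigl(1-\chi(\mu^*)+o(1)\bigr)x_n .
$$

This is the first formula in (4.2). Finally, the first $n-1$ rows of $D^{-1}(\bar M\bar p+\bar g)=D^{-1}r$ read

$$
H_{\mathcal{II}}(e+p)_{\mathcal I}+H_{\mathcal In}(x_n+p_n)+|G_{\mathcal I}|D_{\mathcal I}^{-2}p_{\mathcal I}=O(\xi).
$$

Both $g_{\mathcal I}$ and $p_{\mathcal I}$ are $O(\|f\|)$, and the second formula follows. ∎

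THEOREM 4.2. *Suppose* (TC1)–(TC3) *hold for some unit vector $z$. Then Inexact-Newton$_1$ converges to $x^*$ from every point of a nonempty open set, and takes the step $\alpha p$ at every iteration. If* (TC4) *also holds, the same is true of Inexact-Newton$_2$.*

*Proof.* Consider one iteration from $x\in\mathcal U_\delta$ with $D=\tilde V^{1/2}$, and mark the next iterate by $+$. By (4.2), the first bound met along $p$ is $x_n=0$, and $\beta=1/\Lambda+o(1)<1$. Hence $\alpha=\rho\beta$ and

$$
\alpha_1-o(1)\le\alpha\le1/\Lambda+o(1).
$$

Let $E=f^TB^{-1}f=e_{\mathcal I}^TH_{\mathcal{II}}e_{\mathcal I}$. The terms of $\psi$ that involve $p_n$ are $O(x_n)$. So (4.2) gives

$$
\psi(\alpha'p)=-\tfrac12\bigl(\alpha'(2-\alpha')+o(1)\bigr)E,\qquad 0\le\alpha'\le1. \tag{4.3}
$$

In particular $\psi(p)<0$. Minimizing $\psi$ over the whole line through $p_g$ gives

$$
\psi(\alpha_gp_g)\ge-\frac{t^4}{2\,\bar g^T\bar M\bar g}=-\tfrac12\bigl(\Gamma(z)+o(1)\bigr)E .
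$$

By (TC2), Step 4 selects $s=\alpha p$. Therefore

$$
x_n^+=(1-\rho)x_n,\qquad f^+=(1-\alpha)f+O(\|f\|^2).
$$

For small $\delta$, and a constant $C_1$ independent of $\delta$, it follows that

$$
(1-\alpha_2)\|f\|\le\|f^+\|\le(1-\tfrac12\alpha_1)\|f\|,\qquad \|\hat f^+-\hat f\|\le C_1\|f\|. \tag{4.4}
$$

Also $\theta=\theta^*+o(1)$. So, by (4.1),

$$
1-\rho<(1-\alpha_2)^{2\omega'+2}\qquad\text{if }k\ge1. \tag{4.5}
$$

If (TC4) holds, then (4.3) gives $\psi(\alpha p)/\psi(p)\le2/\Lambda+o(1)$. Thus (2.3) holds, and Inexact-Newton$_2$ uses $D=\tilde V^{1/2}$ again at the next iteration.

Fix $\delta$ small enough for all of these statements. Define

$$
\Phi(x)=\|\hat f-z\|+C_2\|f\|,\qquad C_2=\max(1,\,2C_1/\alpha_1).
$$

By (4.4), $\Phi(x^+)\le\Phi(x)$. Let $x^0$ be any point of the nonempty open set

$$
f\ne0,\qquad \Phi(x)<\delta,\qquad 0<x_n<\bigl((1-\alpha_2)\|f\|\bigr)^{2\omega'+2},
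$$

which is contained in $\mathcal U_\delta$. Then $x^1\in\mathcal U_\delta$, by (4.4) and $x_n^1<x_n^0$. If $k\ge1$ and $x^0,\dots,x^k\in\mathcal U_\delta$, then $\Phi(x^{k+1})<\delta$, and (4.4) and (4.5) give

$$
x_n^{k+1}<(1-\alpha_2)^{2\omega'+2}\|f^k\|^{2\omega'+2}\le\|f^{k+1}\|^{2\omega'+2}.
$$

By induction all iterates lie in $\mathcal U_\delta$. Finally, (4.4) gives $f^k\to0$, and so $x^k\to x^*$. ∎

Conditions (TC1)–(TC4) involve the problem only through strict inequalities between quantities that depend continuously on $(H,c)$. The failure therefore persists under small perturbations of the data.

**5. Examples and the Lower Bound.** In both examples below, the only constraint is $x_n\ge0$. The set $\mathcal C$ consists of the solution $(0,\dots,0,1)$ and the spurious point $x^*=0$. Assumption (AS1) follows from strict convexity, (AS2) is vacuous, and (AS3) holds because $g_n^*\neq0$. Also $D^*_{\mathcal I}=I$, $\ v_n^*=1$ and $\theta^*=\gamma/(1+\gamma)$.

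We begin with (1.2), using the value $\tau_1=0.8$ from the experiments in [5].

COROLLARY 5.1. *Let $\tau_1=0.8$ and $\omega\ge1$, and suppose $t^\omega\le\eta(t)\le\frac12$ for all small $t$. If $0<6\varsigma\le9^{-(\omega+1)}$, then Inexact-Newton$_1$ with unpreconditioned CG or MINRES converges to the origin on problem* (1.2), *from a nonempty open set of starting points.*

*Proof.* Only small values of $t$ occur in Section 4, so we may take $\bar\eta=\frac12$. Here $B=\varsigma\,{\rm diag}(1,4)$ and $\gamma=6\varsigma$. Hence

$$
\Lambda=(1-6)(1-\tfrac64)-1=\tfrac32,\qquad \alpha_1=\tfrac8{15}.
$$

For $z=(1,1)/\sqrt2$,

$$
\sigma(z)^2=1-\frac{(z^TBz)^2}{\|Bz\|^2}=\frac9{34}>\frac14,\qquad \Gamma(z)=\frac{16}{25}<\frac{176}{225}=\alpha_1(2-\alpha_1).
$$

Finally $\vartheta<6\varsigma\le(1/3)^{2\omega+2}$. So (TC1)–(TC3) hold. ∎

Thus one problem with condition number six defeats every exponent, once its objective is multiplied by a small enough constant. For $\omega=1$, the value $\varsigma=10^{-3}$ suffices. We make three observations about this example.

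First, $\min\psi=-\frac12(1+o(1))E$, so by (4.3) every step attains at least three quarters of the largest possible model decrease when $\delta$ is small. Conditions (CD1)–(CD4) of [5] therefore hold, with the constant $3/4$. This shows that the sign hypothesis (3.60) cannot be removed from Theorem 3.13 of [5].

Second, $\alpha^k>\frac12$ and $q(x^k)-q(x^{k+1})\to0$. So the stopping rule (5.8) of [5] is eventually satisfied, at a distance close to one from the solution.

Third, three variables are necessary. Suppose $n\le2$, $m=0$, $H>0$ and (AS3) holds. Near a spurious limit, a standard solver stays inside the trust region and returns either a positive multiple of $-DP^{-1}\bar g$ or the exact direction. Both move a wrong-sign variable away from its bound, the second by Lemma 3.3. So there is no spurious limit.

With one more variable we can treat all four solvers, both versions and all parameter values, and match Theorem 3.4(iii).

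THEOREM 5.2. *There are positive constants $c_0$ and $\kappa_0$, depending only on $\bar\eta$, $\tau_1$, $\tau_3$ and $\tau_4$, with the following property. Let $\kappa\ge\kappa_0$ and $0<\vartheta\le1-\tau_1$. There is a strictly convex problem in four variables, with the single constraint $x_4\ge0$, that satisfies* (AS1)–(AS3) *and whose only spurious point $x^*$ has these values of $\kappa$ and $\vartheta$. Suppose $\eta(t)\ge t^\omega$ for all small $t$, where*

$$
\omega\le c_0\,\kappa\log\frac1\vartheta .
$$

*Then, with each standard solver, Inexact-Newton$_1$ converges to $x^*$ from a nonempty open set of starting points. If $\kappa\vartheta\ge\kappa_0$, so does Inexact-Newton$_2$.*

*Proof.* Choose $\zeta\in(0,1]$ with $\bar\eta^2(1+2\zeta^2)<1$. Put

$$
a_1=\frac{\tau_1\zeta^2}{10},\qquad c_0=\frac{a_1}{48},\qquad \varepsilon=\frac{2+a_1}{\kappa+1}.
$$

We take $\kappa_0$ large, so that $\varepsilon$ is small; in particular $\varepsilon\le a_1$. Let

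$$
B_0=\begin{bmatrix}1&a_1&a_2\\a_1&1&a_2\\a_2&a_2&1\end{bmatrix},\qquad 2a_2^2=(1-\varepsilon)(1+a_1-\varepsilon).
$$

The vector $(1,-1,0)$ is an eigenvector of $B_0$ with eigenvalue $1-a_1$. The other two eigenvalues solve $(\mu-1)(\mu-1-a_1)=2a_2^2$. So the eigenvalues are

$$
\mu_1=\varepsilon,\qquad \mu_2=1-a_1,\qquad \mu_3=2+a_1-\varepsilon .
$$

Let $z_1,z_2,z_3$ be corresponding orthonormal eigenvectors. The problem is

$$
\min\ \tfrac{\varsigma}{2}\bigl(x_{\mathcal I}^TB_0x_{\mathcal I}+(x_4-1)^2\bigr)\quad\text{subject to}\quad x_4\ge0,\qquad\text{where }\varsigma=\frac{\vartheta}{1-\vartheta}.
$$

At $x^*=0$ we have $\theta^*=\vartheta$ and $\bar M^*=\varsigma(B_0\oplus1)$. The condition number of this matrix is $\mu_3/\mu_1=\kappa$. Its diagonal is constant, so $P^*$ is a multiple of $I$ for both preconditioners. In either case,

$$
\Lambda+1=\det(I-B_0^{-1})=\frac{1-\varepsilon}{\varepsilon}\cdot\frac{a_1}{1-a_1}\cdot\frac{1+a_1-\varepsilon}{2+a_1-\varepsilon}.
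$$

Since $0<a_1\le\frac1{10}$, the limit of $\varepsilon\Lambda$ as $\varepsilon\to0$ lies strictly between $a_1/2$ and $a_1$. Also $\kappa\le3/\varepsilon$. So, for $\kappa_0$ large,

$$
2\le\frac{a_1\kappa}{6}\le\Lambda\le\frac{a_1}{\varepsilon}. \tag{5.1}
$$

We verify the four conditions with $z=(z_1+\zeta z_2+\zeta z_3)/\sqrt{1+2\zeta^2}$.

(TC1). Let $\pi$ have degree at most two, with $\pi(0)=1$ and $\|\pi(B_0)z\|=\sigma(z)\le1$. Then $|\pi(\mu_2)|$ and $|\pi(\mu_3)|$ are at most $\sqrt3/\zeta$. The nodes $0,\mu_2,\mu_3$ are at least $0.9$ apart, so the coefficients of $\pi$ are bounded independently of $\varepsilon$. Hence $\pi(\mu_1)=1+O(\varepsilon)$, and for small $\varepsilon$,

$$
\sigma(z)\ge\frac{1-O(\varepsilon)}{\sqrt{1+2\zeta^2}}>\bar\eta .
$$

(TC2). Since $\mu_2+\mu_3\ge2$, we have $z^TB_0z\ge2\zeta^2/3$. Also $z^TB_0^{-1}z\ge1/(3\varepsilon)$. By (5.1),

$$
\Gamma(z)\le\frac{9\varepsilon}{2\zeta^2}<\frac{10\varepsilon}{\zeta^2}=\frac{\tau_1\varepsilon}{a_1}\le\alpha_1\le\alpha_1(2-\alpha_1).
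$$

(TC3). Increasing $\omega$ only weakens the hypothesis on $\eta$, so we may take $\omega=c_0\kappa\log(1/\vartheta)$. Because $\vartheta\le1-\tau_1$, this is at least one when $\kappa_0$ is large. For $\Lambda\ge2$ we have $1-1/\Lambda>e^{-2/\Lambda}$. By (5.1),

$$
(1-1/\Lambda)^{2\omega+2}>e^{-8\omega/\Lambda}\ge e^{-48\omega/(a_1\kappa)}=\vartheta .
$$

(TC4). By (5.1), $2/\Lambda\le12/(a_1\kappa)$. If $\kappa\vartheta\ge\kappa_0$ and $\kappa_0$ is large, this is less than $\min(\tau_3,\tau_4)\,\vartheta\le\min(\tau_3,\tau_4\theta^*)$.

The result now follows from Theorem 4.2. ∎

Combining the upper and lower bounds gives the exact threshold.

THEOREM 5.3. *Fix the parameters of the algorithm and a nondecreasing forcing function $\eta\le\bar\eta<1$.*

(i) *If $\eta$ is not polynomial, then both versions converge to a first-order point on every problem satisfying* (AS1)–(AS3), *from every strictly feasible starting point and for all inexact directions.*

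(ii) *If $\eta$ is polynomial, there is a strictly convex problem with four variables and one bound, satisfying* (AS1)–(AS3), *on which both versions converge to a point that is not first-order. This happens with each standard solver, from a nonempty open set of starting points.*

*Proof.* Part (i) is Theorem 3.4(ii). For (ii), apply Theorem 5.2 with $\vartheta=1-\tau_1$ and $\kappa$ sufficiently large. ∎

**6. Concluding Remarks.** Our results do not contradict the theorems of [5] for exact solves. They show that the global convergence theorem does not extend to any of the usual forcing terms on the scaled residual. The cause is the scaling that makes the limiting system nonsingular. A wrong-sign variable enters the right-hand side with weight $\sqrt{\tilde v_i}$, so a small residual need not control the sign of its step. The accelerated version gives no protection in our example, because it responds to the resulting short steps by keeping that scaling.

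A tolerance $t^\omega$ with $\omega$ proportional to $\kappa$ is not practical, so it is the stopping test that should change. By Theorem 3.4(i), any tolerance tending to zero suffices for first-order convergence if it is imposed on the unscaled residual $D^{-1}r$. For primal-dual methods, Zanetti and Gondzio [15] have argued on other grounds for replacing the usual residual test, and their theoretical criterion is componentwise.

The analysis has several limits. It assumes exact arithmetic. The lower bounds concern solvers started from zero, the step selection rule in Step 4, and starting points close to a bound. We have not treated nondiagonal preconditioners or the dogleg rule mentioned in [5]. For nonconvex problems, Theorem 3.4 gives only first-order conditions. Finally, the constants in Theorems 3.4(iii) and 5.2 differ, and we have not determined the best one.
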